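# DOES SPECTRAL ENTROPY DUALITY NEED A MINIMAX THEOREM? AN ELEMENTARY PROOF FROM ONE TAYLOR EXPANSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Spectral entropy guidance rests on a duality theorem. The smoothed von Neumann entropy of a distribution is the minimum of an explicit family of affine functionals, and the resulting game with a convex discrepancy has no duality gap. The existing proof quotes Klein's inequality for the first statement and Sion's minimax theorem for the second. We derive both from one scalar Taylor expansion, which bounds the matrix relative entropy above and below by multiples of a squared distance. The lower bound gives the variational formula and its unique minimizer. The upper bound, applied to a mixture of two distributions, gives the minimax identity and the dual maximizer together. The proof needs no topology on distributions and no minimax, separation, or fixed-point theorem.

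## 1 INTRODUCTION

Spectral entropy measures the diversity of a distribution through the eigenvalues of its kernel covariance (Bach, 2023; Friedman & Dieng, 2023). The Imaginative Generative AI (IGA) framework (Anonymous, 2026; Farnia et al., 2026) uses it to choose the target of a generative model, by solving

$$\inf_Q\ \big\{\mathcal J(Q)-\lambda H_\varepsilon(Q)\big\}, \tag{1}$$

where $\mathcal J$ is a convex discrepancy from a reference and $H_\varepsilon$ is a smoothed von Neumann entropy.

Theorem 1 of Anonymous (2026) rewrites (1) as a game between the distribution $Q$ and a symmetric matrix $\Theta$, and shows that the order of play is irrelevant. Its proof obtains the exchange from the minimax theorem of Sion (1958). This requires a topology on measures, semicontinuity in $Q$, and concavity in $\Theta$. A further argument then shows that the maximum is attained.

We ask whether the structure of the entropy makes these steps unnecessary, and show that it does. A matrix that is optimal for one covariance is optimal *up to second order* for nearby covariances. Take the matrix attached to a limiting covariance of a minimizing sequence for (1). If some distribution scored below the optimal value against this matrix, mixing it into the sequence would give a first-order gain at a second-order cost, which is impossible.

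The inequality and the mixing technique both have classical origins, which Appendix A credits. Our contributions are the following.

- We give a short, self-contained proof of the full duality theorem. It uses only diagonalization of symmetric matrices, Taylor's formula in one variable, and the Bolzano–Weierstrass theorem.
- We show that the same construction yields the KL-anchored IGA target, without weak compactness in $L^1$.

## 2 Preliminaries

This section fixes notation, which largely follows Anonymous (2026). We write $\mathbb P(\mathcal X)$ for the probability measures on a measurable space $\mathcal X$. All matrices are real, symmetric, and $d\times d$. The parameters $\varepsilon\in(0,1)$ and $\lambda\ge0$ are fixed.

**Smoothed Covariance and Entropy.** Let $\phi:\mathcal X\to\mathbb R^d$ be measurable with $\|\phi(x)\|_2=1$ for all $x$. For $Q\in\mathbb P(\mathcal X)$, set

$$S_Q=(1-\varepsilon)\,\mathbb E_Q\big[\phi(X)\phi(X)^\top\big]+\tfrac{\varepsilon}{d}I_d,\qquad H_\varepsilon(Q)=-\operatorname{Tr}(S_Q\log S_Q). \tag{2}$$

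The map $Q\mapsto S_Q$ is affine. Its values lie in the closed and bounded set $\mathcal S_\varepsilon$ of unit-trace matrices with all eigenvalues in $[\varepsilon/d,1]$. For positive-definite unit-trace matrices, we write $D(S\|T)=\operatorname{Tr}[S(\log S-\log T)]$.

**Spectral Dual Variables.** The dual domain and the variational functional are

$$\begin{aligned}\mathfrak T_\varepsilon&=\big\{\Theta:\ \operatorname{Tr}\Theta=0,\ \|\Theta\|_{\rm op}\le\log(d/\varepsilon)\big\},\\ \ell_\varepsilon(Q,\Theta)&=(1-\varepsilon)\,\mathbb E_Q\big[\phi(X)^\top\Theta\,\phi(X)\big]+\log\operatorname{Tr}e^{-\Theta}.\end{aligned} \tag{3}$$

For trace-zero $\Theta$ and positive-definite unit-trace $T$, define

$$\Gamma_\Theta=\frac{e^{-\Theta}}{\operatorname{Tr}e^{-\Theta}},\qquad \Theta_T=-\log T+\frac{\operatorname{Tr}\log T}{d}\,I_d. \tag{4}$$

**Objective and Payoff.** Let $\mathcal Q\subseteq\mathbb P(\mathcal X)$ be nonempty and convex, and let $\mathcal J:\mathcal Q\to\mathbb R$ be convex. We write

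$$F(Q)=\mathcal J(Q)-\lambda H_\varepsilon(Q),\qquad L(Q,\Theta)=\mathcal J(Q)-\lambda\,\ell_\varepsilon(Q,\Theta). \tag{5}$$

Since $\ell_\varepsilon$ is affine in $Q$, the payoff $L$ is convex in $Q$.

## 3 Spectral Entropy Duality from a Quadratic Remainder

### 3.1 Variational Formula and Minimax Identity

**Theorem 1** (Anonymous, 2026). *For every $Q\in\mathbb P(\mathcal X)$,*

$$H_\varepsilon(Q)=\min_{\Theta\in\mathfrak T_\varepsilon}\ell_\varepsilon(Q,\Theta), \tag{6}$$

*and the only minimizer is $\Theta_{S_Q}=-\log S_Q+\frac1d\operatorname{Tr}(\log S_Q)I_d$. For every nonempty convex $\mathcal Q$, convex $\mathcal J:\mathcal Q\to\mathbb R$, and $\lambda\ge0$,*

$$\inf_{Q\in\mathcal Q}F(Q)=\inf_{Q\in\mathcal Q}\ \max_{\Theta\in\mathfrak T_\varepsilon}L(Q,\Theta)=\max_{\Theta\in\mathfrak T_\varepsilon}\ \inf_{Q\in\mathcal Q}L(Q,\Theta), \tag{7}$$

*with both maxima attained.*

Appendix B contains the entire proof. The original statement concerns a proper convex $\mathcal J$ with values in $[0,+\infty]$ and is recovered by taking $\mathcal Q=\operatorname{dom}\mathcal J$. Its topological hypotheses are not needed. As in the original, the infimum over $Q$ need not be attained.

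### 3.2 Comparison with the Existing Proof

We keep the algebraic starting point of Anonymous (2026): the gap $\ell_\varepsilon(Q,\Theta)-H_\varepsilon(Q)$ equals $D(S_Q\|\Gamma_\Theta)$. The original proof uses the fact that this gap is nonnegative and vanishes only at the optimum. However, the calculation that proves this also shows that the gap is at most quadratic (Lemma 1). Retaining that upper bound replaces the rest of the argument, as Table 1 shows.

**Table 1: Ingredients of the two proofs.**

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Formula (6) and uniqueness | Klein's inequality and its equality case, quoted | Lower bound of Lemma 1, proved |
| Concavity of $L$ in $\Theta$ | A second variational formula | Not used |
| Exchange of inf and max | Sion's theorem, quoted | A convergent subsequence and inequality (14) |
| Attainment of the outer maximum | A separate semicontinuity argument | Obtained in the same step |
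| Topology on measures | Locally convex, with continuity hypotheses | None |

## 4 KL-Divergence Discrepancy and the IGA Target

The main use of Theorem 1 is to identify the target when $\mathcal J(Q)=D_{\rm KL}(Q\|P)$ for a reference distribution $P$. Here $\mathcal Q$ is the set on which this divergence is finite. For $S\in\mathcal S_\varepsilon$, define the probability measure $P_S$ by

$$\frac{dP_S}{dP}(x)\ \propto\ \exp\big(-\lambda(1-\varepsilon)\,\phi(x)^\top(\log S)\,\phi(x)\big). \tag{8}$$

**Corollary 1** (Anonymous, 2026, Proposition 1). *The objective $D_{\rm KL}(Q\|P)-\lambda H_\varepsilon(Q)$ has exactly one minimizer over $\mathbb P(\mathcal X)$. It is the only solution of the equation $Q=P_{S_Q}$.*

The original proof first finds a minimizer through the Dunford–Pettis theorem. Appendix C instead exhibits it as $P_T$, where $T$ is the matrix constructed in our proof of Theorem 1.

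## 5 Conclusion and Discussion

The two parts of the spectral duality theorem follow from the two sides of one elementary inequality. Compactness is needed only for $d\times d$ matrices, regardless of the sample space or the discrepancy. The proof also isolates the role of smoothing: the eigenvalue floor $\varepsilon/d$ places the optimal matrix in $\mathfrak T_\varepsilon$ and controls the second-order cost of mixing.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A Related Work

**Spectral entropy games.** Theorem 1 and Corollary 1 are results of Anonymous (2026), and the variational formula and game also appear in Farnia et al. (2026). Formula (6) is a form of the Gibbs variational principle. Our identity (11) and the check that $\Theta_T\in\mathfrak T_\varepsilon$ follow Anonymous (2026), as does the closing identity of Appendix C. Wu & Farnia (2026) prove a related minimax theorem through Kakutani's fixed-point theorem, for compact finite-dimensional sets and payoffs affine in the state. Our argument allows any convex discrepancy and does not require an optimal distribution to exist.

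**General duality theorems.** The theorem of Fan (1953) could replace Sion's and would also remove the topology on measures. Alternatively, one could minimize $\mathcal J$ at each fixed covariance and apply Fenchel duality (Rockafellar, 1970). That route rests on hyperplane separation, and still requires a constraint qualification and an argument placing the multiplier in $\mathfrak T_\varepsilon$. The elementary proof of Sion's theorem by Komiya (1988) uses connectedness, induction, and a reduction to finite sets. Each of these routes adds a general theorem to the matrix inequality needed for (6). Our proof reuses that inequality instead.

**Bounds on matrix relative entropy.** Lemma 1 is classical in substance. Expanding in two eigenbases is a standard proof of Klein's inequality and its quadratic refinement (Ohya & Petz, 1993; Carlen, 2010). Audenaert & Eisert (2005, Theorem 2) prove $D(S\|T)\le\|S-T\|_F^2/\lambda_{\min}(T)$ using operator concavity of the logarithm. Where we need an upper bound, both matrices have an eigenvalue floor, so the scalar expansion suffices.

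**Mixture arguments.** Testing optimality against a small mixture is a familiar technique for information projections and entropy games (Csiszár, 1975; Topsøe, 1979; Grünwald & Dawid, 2004), and for saddle points (Ekeland & Temam, 1976). Topsøe also works with optimizing sequences in place of optimizers. The closest relative of (14) is the one-step estimate for conditional gradient methods (Frank & Wolfe, 1956; Bach, 2015), especially the bound on the duality gap by primal suboptimality in Dünner et al. (2016, Lemma 1). We center this estimate at a limiting covariance, which need not come from any distribution in $\mathcal Q$. This gives the minimax equality, attainment, and membership in $\mathfrak T_\varepsilon$ at once.

## B Proof of Theorem 1

This appendix relies only on the definitions in Section 2.

### B.1 A Two-Sided Bound on Matrix Relative Entropy

**Lemma 1.** *Let $S$ and $T$ have unit trace and all eigenvalues in $[\beta,1]$, where $\beta>0$. Then*

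$$\tfrac12\|S-T\|_F^2\ \le\ D(S\|T)\ \le\ \tfrac1{2\beta}\|S-T\|_F^2. \tag{9}$$

*Proof.* For $a,b\in[\beta,1]$, Taylor's formula for $x\log x$ at $b$ gives

$$a\log a-a\log b-a+b=\frac{(a-b)^2}{2\xi}\qquad\text{for some }\xi\in[\beta,1]. \tag{10}$$

Write $S=\sum_i a_iu_iu_i^\top$ and $T=\sum_j b_jw_jw_j^\top$ in orthonormal eigenbases, and put $c_{ij}=(u_i^\top w_j)^2\ge0$. Then $\operatorname{Tr}[f(S)g(T)]=\sum_{i,j}c_{ij}f(a_i)g(b_j)$ for all scalar functions $f,g$. Since $\operatorname{Tr}S=\operatorname{Tr}T$, it follows that

$$D(S\|T)=\sum_{i,j}c_{ij}\big(a_i\log a_i-a_i\log b_j-a_i+b_j\big),\qquad \|S-T\|_F^2=\sum_{i,j}c_{ij}(a_i-b_j)^2.$$

Comparing the two sums term by term using (10) proves (9). □

### B.2 The Variational Formula from the Lower Bound

*Proof of (6) and uniqueness.* The two maps in (4) are mutually inverse, because $e^{-\Theta_T}$ is a scalar multiple of $T$ and $-\log\Gamma_\Theta=\Theta+(\log\operatorname{Tr}e^{-\Theta})I_d$. Moreover, $\Theta_T\in\mathfrak T_\varepsilon$ for every $T\in\mathcal S_\varepsilon$, since the eigenvalues of $-\log T$ and their mean all lie in $[0,\log(d/\varepsilon)]$.

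When $\operatorname{Tr}\Theta=0$, the first term of $\ell_\varepsilon(Q,\Theta)$ equals $\operatorname{Tr}(S_Q\Theta)$. Hence

$$\ell_\varepsilon(Q,\Theta)=-\operatorname{Tr}(S_Q\log\Gamma_\Theta)=H_\varepsilon(Q)+D(S_Q\|\Gamma_\Theta). \tag{11}$$

Both $S_Q$ and $\Gamma_\Theta$ are positive definite with unit trace, so Lemma 1 applies for some $\beta>0$. By its lower bound, the last term of (11) is nonnegative and vanishes exactly when $\Gamma_\Theta=S_Q$, that is, when $\Theta=\Theta_{S_Q}\in\mathfrak T_\varepsilon$. □

### B.3 The Minimax Identity from the Upper Bound

*Proof of (7).* The first equality follows from (6). For the second, put $v=\inf_{\mathcal Q}F<\infty$. By (11),

$$F(Q)=L(Q,\Theta)+\lambda D(S_Q\|\Gamma_\Theta)\ \ge\ L(Q,\Theta), \tag{12}$$

so $\inf_QL(Q,\Theta)\le v$ for every $\Theta\in\mathfrak T_\varepsilon$. It therefore suffices to find $T\in\mathcal S_\varepsilon$ with

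$$L(R,\Theta_T)\ge v\qquad\text{for all }R\in\mathcal Q. \tag{13}$$

If $v=-\infty$, any $T$ works. Otherwise choose $Q_n\in\mathcal Q$ with $F(Q_n)\to v$, and pass to a subsequence along which $S_{Q_n}$ converges to some $T\in\mathcal S_\varepsilon$.

Fix $R\in\mathcal Q$ and $t\in(0,1)$, and let $R_n=(1-t)Q_n+tR\in\mathcal Q$. Then

$$\begin{aligned}v\le F(R_n)&=L(R_n,\Theta_T)+\lambda D(S_{R_n}\|T)\\ &\le(1-t)F(Q_n)+t\,L(R,\Theta_T)+\frac{\lambda d}{2\varepsilon}\,\|S_{R_n}-T\|_F^2.\end{aligned} \tag{14}$$

The second line uses convexity of $L(\cdot,\Theta_T)$, the bound $L(Q_n,\Theta_T)\le F(Q_n)$, and Lemma 1 with $\beta=\varepsilon/d$.

As $n\to\infty$, we have $F(Q_n)\to v$ and $S_{R_n}-T\to t(S_R-T)$. Taking this limit in (14), subtracting $(1-t)v$, and dividing by $t$ gives

$$v\le L(R,\Theta_T)+t\,\frac{\lambda d}{2\varepsilon}\,\|S_R-T\|_F^2.$$

Letting $t\downarrow0$ proves (13) and completes the proof of Theorem 1. □

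## C The KL-Anchored Target

For this corollary only, we use Pinsker's inequality (Tsybakov, 2009, Lemma 2.5): for probability measures $Q,R$ and measurable $g$ with $|g|\le1$,

$$|\mathbb E_Qg-\mathbb E_Rg|\le\sqrt{2D_{\rm KL}(Q\|R)}.$$

*Proof of Corollary 1.* Distributions outside $\mathcal Q$ have infinite objective. The value $v=\inf_{\mathcal Q}F$ is finite, since $P\in\mathcal Q$, $\mathcal J\ge0$, and $H_\varepsilon(Q)\le\ell_\varepsilon(Q,0)=\log d$.

The exponent in (8) is bounded, so $P_S\in\mathcal Q$. Because $\|\phi\|_2=1$, the function $\log(dP_S/dP)$ differs from $\lambda(1-\varepsilon)\phi^\top\Theta_S\phi$ by a constant. Therefore, for some real $c_S$ independent of $Q$,

$$L(Q,\Theta_S)=D_{\rm KL}(Q\|P_S)+c_S\qquad\text{for all }Q\in\mathcal Q. \tag{15}$$

Take $Q_n$ and $T$ from Appendix B.3. By (13), $c_T=L(P_T,\Theta_T)\ge v$. Equations (12) and (15) then give

$$D_{\rm KL}(Q_n\|P_T)\le F(Q_n)-v\to0.$$

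Pinsker's inequality with $g=\phi_i\phi_j$ shows that $S_{P_T}=\lim_nS_{Q_n}=T$. Thus $P_T$ solves $Q=P_{S_Q}$.

Now let $Q^\star$ be any solution of this equation. Applying (12) and (15) with $S=S_{Q^\star}$ gives, for every $Q\in\mathcal Q$,

$$F(Q)-F(Q^\star)=D_{\rm KL}(Q\|Q^\star)+\lambda D(S_Q\|S_{Q^\star}).$$

The right-hand side is positive unless $Q=Q^\star$. Hence $Q^\star$ is the unique minimizer, and in particular $Q^\star=P_T$. □
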